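# Exact complexity of convex minimization with nonlinear approximants, and the best convergence factor for infinitely many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function on an infinite-dimensional Hilbert space is accessible through convex minorants whose error at distance $r$ is at most $\omega(r)$, where $\omega$ is convex. If $\omega(\sqrt s)$ is concave, we determine exactly the least worst-case error after $N$ evaluations, for every $N$ and every strong convexity parameter $\mu\ge0$, and give a scheme attaining it. For $\mu=0$ we do the same for arbitrary convex $\omega$, provided the optimal value is known and a step may inspect a whole segment. For maxima of infinitely many smooth convex functions, Nesterov's classical bound is exactly optimal. For programs with infinitely many constraints, $\mu$-strongly convex and $L$-smooth data, and a given Slater point, the infimum of the convergence factors that deterministic first-order methods can guarantee is $(1-q)/(1+\sqrt{2q-q^2})$, where $q=\mu/L$.

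## Introduction

The method of feasible directions in [1] treats the program

$$\text{(P)}\qquad \min\{F(x)\mid x\in C,\ f_t(x)\le0\ \ \forall t\in T\},$$

with $T$ compact, by replacing the functions with convex approximants. Under convexity and smoothness assumptions it has error $O(1/N)$. For strongly convex approximants it converges linearly, with an unspecified factor; compare also [2]. We ask what the best possible method can achieve with such approximants.

Accelerated methods for minimax and constrained problems are known [4, 5, 6]. Exact answers are known for one smooth function. There Nesterov's bound [3] can be asymptotically halved, and no further [7, 8], even in the presence of a known nonsmooth term [9]. His factor $1-\sqrt q$ can be squared, and no further [10, 11]. To my knowledge it was not known whether these gains survive when there are many smooth constraints. We show that the first is lost entirely and the second in part. In the table, $R$ bounds the initial distance to a solution.

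| | convex: asymptotic error | strongly convex: factor |
|---|---|---|
| one function, optimal [7, 8, 10, 11] | $LR^2/N^2$ | $(1-\sqrt q)^2$ |
| maximum of functions, Nesterov's method [3, 4] | $2LR^2/N^2$ | $1-\sqrt q$ |
| maximum of infinitely many functions, optimal (Theorem 3) | $2LR^2/N^2$ | $\dfrac{1-q}{1+\sqrt{2q-q^2}}\approx1-\sqrt{2q}$ |

The last line comes from a saddle-value formula, exact for every $N$ whenever $\omega$ is convex and $\omega(\sqrt s)$ is concave (Theorem 1). Theorem 2 treats all convex $\omega$, for $\mu=0$, a known optimal value and steps that inspect a segment. Theorem 4 carries the asymptotic factor over to (P), with a given Slater point, unknown optimal value and feasible output.

Only evaluations are counted, and the points of evaluation need not satisfy the constraints $f_t\le0$. The upper bounds hold in every dimension. The lower bounds concern guarantees that are independent of the dimension.

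## 1. Problem statement

Let $X$ be a separable real Hilbert space of infinite dimension, $C\subset X$ closed and convex, $x^0\in C$, $R>0$ and $\mu\ge0$. We first study the minimization of one function $K:C\to\mathbb R$, under the following assumptions.

**(A1)** $K-\frac\mu2|\cdot|^2$ is convex, and $K$ attains its minimum $K^*$ at a point $x^*$ with $|x^*-x^0|\le R$.

**(A2)** The function $\omega:[0,\infty)\to[0,\infty)$ is convex, with $\omega(0)=0$ and $\omega\not\equiv0$. For each $x\in C$ there is an approximant $\Phi(x,\cdot)$ such that $\Phi(x,\cdot)-\frac\mu2|\cdot|^2$ is convex and lower semicontinuous on $C$, and

$$\Phi(x,\xi)\le K(\xi)\le\Phi(x,\xi)+\omega(|\xi-x|)\qquad\forall\xi\in C .$$

A *method* knows $C,x^0,R,\mu,\omega,N$. In each of $N$ steps it chooses a point $y\in C$ and receives the function $\Phi(y,\cdot)$. It then names a point $x\in C$. Its *worst-case error* is the supremum of $K(x)-K^*$ over all problems satisfying (A1) and (A2). A *set method* may choose a compact subset of $C$ in each step, and receives the approximants at all its points. Methods are deterministic unless stated otherwise.

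**Example 1.** Let $K=\max_tf_t$, where each $f_t$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $\mu<L$. Then (A2) holds with

$$\Phi(x,\xi)=\sup_t\{f_t(x)+\langle\nabla f_t(x),\xi-x\rangle\}+\tfrac\mu2|\xi-x|^2,\qquad\omega(r)=\tfrac{L-\mu}2r^2 .$$

**Example 2.** Let the $f_t$ be affine and $G$-Lipschitz. As in [1], retain at $x$ only those within $\alpha$ of being active, and let $\Phi(x,\cdot)$ be their supremum. Then (A2) holds with $\mu=0$ and $\omega(r)=(2Gr-\alpha)_+$.

Let $\mathcal A$ be the set of weights $0=A_0\le A_1\le\dots\le A_N=1$. Write

$$a_j=A_j-A_{j-1},\qquad B_j=1-A_j,\qquad\tau_j=a_j/A_j,$$

with $\tau_j=1$ if $A_j=0$. For $d\in\mathbb R^N_+$ define

$$W(A,d)=\sum_{j=1}^N\Big[A_j\,\omega(\tau_jd_j)-\tfrac\mu2A_{j-1}(2-A_{j-1})\,d_j^2\Big],\qquad E_N=\max_{|d|\le R}\ \min_{A\in\mathcal A}W(A,d).\tag{1}$$

The function $W$ is continuous. It is convex in $A$, since the first term in each bracket is a perspective of a convex function.

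## 2. Iterative scheme and error bound

Fix $A\in\mathcal A$ and $\lambda>0$. Put $\gamma_j=\lambda+\mu(1-B_{j-1}B_j)$ and $z^0=p^0=x^0$. For $j=1,\dots,N$ compute

$$\begin{aligned}
y^j&=(1-\tau_j)x^{j-1}+\tau_jz^{j-1},\\
z^j&=\operatorname*{argmin}_{z\in C}\Big\{a_j\big[\Phi(y^j,z)-\tfrac\mu2|z-p^{j-1}|^2\big]+\tfrac{\gamma_j}2|z-z^{j-1}|^2\Big\},\\
x^j&=(1-\tau_j)x^{j-1}+\tau_jz^j,\qquad p^j=A_jx^j+B_jz^j .
\end{aligned}\tag{2}$$

The subproblem is strongly convex and has a unique solution. For $\mu=0$ this is Nesterov's method in the form given by Auslender and Teboulle and by Tseng [12]. The additional point $p^j$ is the value that $x^N$ would take if $z^j$ never moved again.

**Lemma 1.** *Let $d_j=|z^j-z^{j-1}|$. Then*

$$K(x^N)-K^*\le W(A,d)+\tfrac\lambda2\big(|x^*-x^0|^2-|d|^2\big).$$

*Proof.* We may assume $x^0=0$. Put

$$H=K-\tfrac\mu2|\cdot|^2,\qquad H_j=\Phi(y^j,\cdot)-\tfrac\mu2|\cdot|^2,\qquad D^j=z^j-z^{j-1},\qquad S^j=\mu B_jp^j-(\lambda+\mu)z^j .$$

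— We have $p^j=p^{j-1}+B_{j-1}D^j$, and hence $S^j-S^{j-1}=-\mu a_jp^{j-1}-\gamma_jD^j$. The optimality condition for $z^j$ therefore gives

$$a_jH_j(z^j)\le a_jH_j(x^*)+\langle S^j-S^{j-1},z^j-x^*\rangle .$$

Since $x^j-y^j=\tau_jD^j$, and since $H_j\le H$ is convex,

$$A_jH(x^j)\le A_{j-1}H(x^{j-1})+a_jH_j(z^j)+A_j\omega(\tau_jd_j).$$

Sum over $j$, using $S^0=0$ and $S^N=-(\lambda+\mu)z^N$:

$$H(x^N)-H(x^*)\le\sum_j\langle S^j-S^{j-1},z^j\rangle+(\lambda+\mu)\langle z^N,x^*\rangle+\sum_jA_j\omega(\tau_jd_j).\tag{3}$$

— Let $Q_j=\langle S^j,z^j\rangle+\frac{\lambda+\mu}2|z^j|^2-\frac\mu2|p^j|^2$. Expanding the squares and using the definition of $S^{j-1}$, we obtain

$$Q_j-Q_{j-1}=\langle S^j-S^{j-1},z^j\rangle+\tfrac12\big(\lambda+\mu-\mu B_{j-1}^2\big)d_j^2 .$$

Here $1-B_{j-1}^2=A_{j-1}(2-A_{j-1})$. Moreover $Q_0=0$ and $Q_N=-\frac{\lambda+\mu}2|z^N|^2-\frac\mu2|x^N|^2$. Substitution in (3) yields

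$$K(x^N)-K^*\le W(A,d)+\tfrac\lambda2\big(|x^*|^2-|d|^2\big)-\tfrac{\lambda+\mu}2|z^N-x^*|^2 .$$

q.e.d.

## 3. Characterization of the least worst-case error

As in the resisting oracles of Nemirovski and Yudin [13], each step will disclose one new direction. The new device is to place every undisclosed direction among infinitely many visible decoys. The approximant already contains the slopes of all decoys, so the hidden slope uses up none of the permitted error $\omega$. In the construction for one smooth function [8] that slope must be paid for. This accounts for the difference in the results.

**Lemma 2.** *Let $u_0\in(0,\infty]$, $\beta_j\in[0,1]$ and $d_j>0$, with $\sum_{j\le N}d_j^2<R^2$. With the convention $0\cdot\infty=0$, define*

$$u_j=\min_{0\le\tau\le1}\Big\{(1-\tau)\big(u_{j-1}-\mu(1-\beta_j)d_j^2\big)+\omega(\tau d_j)\Big\}.\tag{4}$$

*Then every set method has worst-case error at least $u_N-\frac\mu2\sum_j\beta_j^2d_j^2$, already for $C=X$. If $\mu=0$, this remains true when $K^*$ is given and only problems with $K(x^0)-K^*\le u_0$ are admitted.*

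*Proof.* Let $x^0=0$, $b_j=\mu(1-\beta_j)d_j$ and $w_j=u_{j-1}-b_jd_j$. If some $w_j$ is negative, then $u_N<0$ and there is nothing to prove. Assume therefore that all $w_j\ge0$.

— *Parameters.* Put $h_j=\min\{w_j/d_j,\ \omega'_+(d_j)\}$ and $g_j=h_j+b_j$. Then

$$0\le h_j\le g_j,\qquad g_jd_j\le u_{j-1},\qquad u_j=\min_{r\ge0}\{\omega(r)+h_j(d_j-r)\},$$

and the last minimum is attained at some $r_j\le d_j$. Indeed, if $h_j=w_j/d_j$, it is (4) with $r=\tau d_j$. Otherwise both minima equal $\omega(d_j)$.

Choose $d_{N+1}>0$ with $\sum_{j\le N+1}d_j^2\le R^2$, put $g_{N+1}=u_N/d_{N+1}$, and choose $\eta>0$. Define $\psi_j$ by

$$\psi_j(\eta+r)=\begin{cases}0,&r\le0,\\ \omega(r),&0\le r\le r_j,\\ \omega(r_j)+h_j(r-r_j),&r\ge r_j.\end{cases}\tag{5}$$

This function is convex, and for all $s$

$$0\le\psi_j(s)\le\min\{h_js_+,\ \omega((s-\eta)_+)\},\qquad\psi_j(s)\ge u_j+h_j(s-\eta-d_j),\qquad\psi_j(d_j)\le u_j .\tag{6}$$

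— *The function.* Take orthonormal vectors $e_{j,i}$ ($1\le j\le N+1$, $i\in\mathbb N$). The indices $i_1,\dots,i_{N+1}$ will be chosen later. Write

$$\xi_j=\langle\xi,e_{j,i_j}\rangle,\qquad\pi_j(\xi)=\sup_i\big(-\langle\xi,e_{j,i}\rangle\big)\ge0 .$$

Note that $\pi_j$ does not depend on $i_j$. For $1\le k\le N+1$ let

$$K_k(\xi)=\tfrac\mu2|\xi|^2+\sum_{j<k}\psi_j(\xi_j)-\sum_{j\le k}g_j\xi_j+\sum_{j>k}g_j\pi_j(\xi).$$

At $\hat x=\sum_{j\le N+1}d_je_{j,i_j}$ all $\pi_j$ vanish. Since $g_jd_j\le u_{j-1}$, with equality for $j=N+1$, we have for every $k$

$$K_k(\hat x)\le c:=\tfrac\mu2|\hat x|^2+\sum_{j<N}u_j-\sum_{j\le N}g_jd_j .$$

Put $K_0(\xi)=c+\frac\mu2(|\xi|^2-R^2)$ and $K=\max_{0\le k\le N+1}K_k$. Then $K(\hat x)\le c$, while $K\ge c$ outside the ball of radius $R$. Thus (A1) holds and $K^*\le c$.

If $\mu=0$, then $K^*=c$, which is independent of the indices. Also $K(0)=c_+$ and $c\ge-g_1d_1\ge-u_0$, so that $K(0)-K^*\le u_0$.

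— *The approximants.* Let $k(y)$ be the least $j\le N$ with $y_j\le\eta$, or $N+1$ if there is none. Define

$$\Phi(y,\cdot)=\max_{0\le k\le k(y)}K_k .$$

Let $l>k=k(y)$. From $\xi_j+\pi_j(\xi)\ge(\xi_j)_+$ and (6) we get

$$K_l(\xi)-K_k(\xi)=\sum_{k\le j<l}\psi_j(\xi_j)-\sum_{k<j\le l}g_j\big(\xi_j+\pi_j(\xi)\big)\le\psi_k(\xi_k)\le\omega(|\xi-y|).$$

So (A2) holds.

— *The indices.* If $y_j\le\eta$ for all $j\ge n$, the answer at $y$ is determined by $y$ and $i_1,\dots,i_n$. Run the method, answering in step $n$ as though this condition held. The set $Y_n$ chosen in step $n$ then depends only on $i_1,\dots,i_{n-1}$. The same holds for $Y_{N+1}=\{x\}$, where $x$ is the output.

On a compact set, $\langle\cdot,e_{n,i}\rangle\to0$ uniformly as $i\to\infty$. We can therefore choose $i_1,i_2,\dots$ in turn so that

$$y_n\le\eta\qquad\forall y\in Y_1\cup\dots\cup Y_n .\tag{7}$$

With this choice all answers given were the true ones.

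— *The error.* We have $\frac\mu2s^2-b_js\ge-\frac\mu2(1-\beta_j)^2d_j^2$ for all $s$. Together with (6) and $x_{N+1}\le\eta$, this gives

$$K(x)\ge K_{N+1}(x)\ge\sum_{j\le N}\Big[u_j-h_jd_j-\tfrac\mu2(1-\beta_j)^2d_j^2\Big]-\eta\Big(g_{N+1}+\sum_{j\le N}h_j\Big).$$

Subtracting $c$, we find

$$K(x)-K^*\ge u_N-\tfrac\mu2\sum_{j\le N}\beta_j^2d_j^2-\tfrac\mu2d_{N+1}^2-\eta\Big(g_{N+1}+\sum_{j\le N}h_j\Big).$$

Choose first $d_{N+1}$ and then $\eta$ small. q.e.d.

The bound also holds in expectation for randomized methods with one point per step. One chooses the $i_n$ so large that (7) fails with arbitrarily small probability.

We now add an assumption satisfied by $\omega(r)=r^p$ for $1\le p\le2$, and by positive combinations of such powers.

**(A3)** $s\mapsto\omega(\sqrt s)$ is concave.

**Theorem 1.** *Under (A1)–(A3), the least worst-case error after $N$ steps is exactly $E_N$. It is attained by scheme (2) with suitable $A$ and $\lambda$. Neither set methods nor randomized one-point methods do better.*

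*Proof.* — Fix $d$ with positive entries and $|d|<R$. Let $A^*$ minimize $W(\cdot,d)$, and put $\beta_j=A^*_{j-1}$ and $u_0=\infty$. Unrolling (4), with $A_j=\prod_{i>j}(1-\tau_i)$, gives

$$u_N-\tfrac\mu2\sum_j\beta_j^2d_j^2=\min_{A\in\mathcal A}\sum_j\Big[A_j\omega(\tau_jd_j)-\mu\big(A_{j-1}(1-\beta_j)+\tfrac12\beta_j^2\big)d_j^2\Big].$$

The function on the right arises from $W(\cdot,d)$ by linearizing its differentiable part, the terms containing $\mu$, at $A^*$. By convexity it is still minimized at $A^*$, with value $W(A^*,d)$. Lemma 2 and continuity in $d$ give the lower bound $E_N$.

— By (A3), $W$ is concave in the variables $s_j=d_j^2$. The minimax theorem provides $A\in\mathcal A$ with $\max_{|d|\le R}W(A,d)=E_N$. The constraint $\sum s_j\le R^2$ satisfies Slater's condition. Hence there is $\lambda\ge0$ with

$$W(A,d)+\tfrac\lambda2(R^2-|d|^2)\le E_N\qquad\forall d\in\mathbb R_+^N .$$

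For the first $j$ with $A_j>0$, the $j$-th term of $W$ is $A_j\omega(d_j)$, which is unbounded. Thus $\lambda>0$, and Lemma 1 applies. q.e.d.

Assumption (A3) fails in Example 2 with $\alpha>0$, and for approximants of higher order. These cases can be settled if a step includes a search along a segment.

**Theorem 2.** *Assume (A1) and (A2) with $\mu=0$. Suppose that $K^*$ is given and $K(x^0)-K^*\le\Delta$, where $0<\Delta\le\infty$. Let*

$$u_0=\Delta,\qquad u_j=\min_{0\le\tau\le1}\{(1-\tau)u_{j-1}+\omega(\tau d_j)\}.$$

*Then the least worst-case error of set methods is exactly $\max_{|d|\le R}u_N$. It is attained by a method that inspects one segment per step.*

*Proof.* The lower bound follows from Lemma 2 by continuity.

For the upper bound put $z^0=x^0$, and let $z^j$ be the projection of $z^{j-1}$ onto

$$\{z\in C\mid\Phi(y,z)\le K^*\ \ \forall y\in[x^{j-1},z^{j-1}]\}.$$

This closed convex set contains $x^*$. Hence the numbers $d_j=|z^j-z^{j-1}|$ satisfy $|d|\le R$.

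Once $d_j$ is known, take the $\tau$ that defines $u_j$, and put $x^j=(1-\tau)x^{j-1}+\tau z^j$. Applying (A2) at $y=(1-\tau)x^{j-1}+\tau z^{j-1}$ gives

$$K(x^j)\le(1-\tau)K(x^{j-1})+\tau K^*+\omega(\tau d_j).$$

By induction, $K(x^j)-K^*\le u_j$. q.e.d.

The projection step is that of accelerated level methods [14].

**Example 3.** For $\omega(r)=(2Gr-\alpha)_+$ and $\Delta\le\alpha$, the recursion reads $u_j=u_{j-1}(1-\alpha/(2Gd_j))_+$. The logarithm of this factor is concave in $d_j^2$, so the least worst-case error for this modulus is

$$\Delta\Big(1-\frac{\alpha\sqrt N}{2GR}\Big)_+^{N}.$$

This exhibits the dependence $N\sim(GR/\alpha)^{2/3}$ known for ball oracles [15].

## 4. Rate of convergence

We turn to differentiable data. From now on $C=X$, and we require:

**(A4)** $T$ is a compact metric space and $f_t(x)$ is continuous on $T\times X$. Each $f_t$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0\le\mu<L$.

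A *first-order method* chooses one point per step and receives the values and gradients there of all the functions. This is more information than the approximant of Example 1. Put $M=L-\mu$, $q=\mu/L$ and

$$\rho=\frac{1-q}{1+\sqrt{2q-q^2}},\qquad\text{so that}\qquad M(1-\rho)^2=2\mu\rho .\tag{8}$$

For $0<q<1$ we have $(1-\sqrt q)^2<\rho<1-\sqrt q$.

**Theorem 3.** *Consider the functions $K=\max_tf_t$ satisfying (A1) and (A4).*

*a) The least worst-case error of first-order methods after $N$ steps is $\lambda_NR^2/2$. Here $\lambda_N$ is the unique $\lambda>0$ for which there are weights $0=A_0<A_1<\dots<A_N=1$ with*

$$M(A_j-A_{j-1})^2=A_j\big(\lambda+\mu A_{j-1}(2-A_{j-1})\big),\qquad j=1,\dots,N.\tag{9}$$

*Scheme (2) with these parameters, which do not involve $R$, attains it.*

*b) If $\mu=0$, this error is $LR^2/(2t_N^2)$, where $t_0=0$ and $t_j=\frac12\big(1+\sqrt{1+4t_{j-1}^2}\big)$.*

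*c) If $\mu>0$, then $\lambda_N/(L\rho^N)$ lies between two positive constants depending only on $q$.*

*Proof.* — For $A\in[0,1]$ let $\Theta_\lambda(A)$ be the larger root $A_j$ of (9) with $A_{j-1}=A$. Extend it to $A>1$ by replacing $A(2-A)$ with $1$. This map is continuous and strictly increasing in $A$ and $\lambda$. The iterate $\Theta^N_\lambda(0)$ runs from $0$ to $\infty$ with $\lambda$, so $\lambda_N$ is well defined.

For $\omega(r)=Mr^2/2$, the function $W$ is linear in the $d_j^2$. Hence $\max_{|d|\le R}W(A,d)=\lambda R^2/2$, where

$$\lambda=\max_j\big[MA_j\tau_j^2-\mu A_{j-1}(2-A_{j-1})\big].$$

For this $\lambda$ we have $A_j\le\Theta_\lambda(A_{j-1})$. Thus $1\le\Theta_\lambda^N(0)$ and $\lambda\ge\lambda_N$, with equality under (9). So $E_N=\lambda_NR^2/2$, and Lemma 1 with Example 1 gives the upper bound.

— For the lower bound we represent the function of Lemma 2 as a maximum of smooth functions. Let $\bar{\mathbb N}=\mathbb N\cup\{\infty\}$ be the one-point compactification, and put $e_{j,\infty}=0$. For $t=(t_2,\dots,t_{N+1})\in\bar{\mathbb N}^N$ set $t_1=i_1$. Let $\ell(t)$ be the largest $k$ with $t_j=i_j$ for all $j\le k$. Define

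$$f_t(\xi)=\tfrac\mu2|\xi|^2-\sum_jg_j\langle\xi,e_{j,t_j}\rangle+\sum_{j<\ell(t)}\psi_j(\xi_j),\tag{10}$$

and adjoin $K_0$ as one further, isolated member of the family.

Now $h_j=Mr_j$, so each $\psi_j'$ is $M$-Lipschitz. The $\psi_j$ act on orthogonal coordinates, and $\ell$ is locally constant. Hence (A4) holds.

Clearly $f_t\le K_{\ell(t)}$. Conversely, given $k\ge1$ and $\xi$, take $t_j=i_j$ for $j\le k$, and let $t_j$ attain $\pi_j(\xi)$ for $j>k$. Since $\psi_j\ge0$, we get $f_t(\xi)\ge K_k(\xi)$. The maximum of the family is therefore $K$.

If $y_j\le\eta$ for all $j\ge n$, then $\psi_j(y_j)=\psi_j'(y_j)=0$ for these $j$. For $j<n$, the condition $j<\ell(t)$ involves only $i_1,\dots,i_n$. So all values and gradients at $y$ are determined by $y$ and $i_1,\dots,i_n$. This is the only property of the answers used in choosing the indices in Lemma 2. The lower bound $E_N$ follows as before, which proves a).

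— For $\mu=0$, (9) is solved by $A_j=\lambda t_j^2/L$, with the numbers $t_j$ of b). This proves b).

— Let $\mu>0$. Then $A_1=\lambda_N/M$. For $j\ge2$ the ratios $\rho_j=A_{j-1}/A_j$ satisfy

$$M\frac{(1-\rho_j)^2}{\rho_j}=2\mu-\mu A_{j-1}+M\frac{A_1}{A_{j-1}} .$$

The right side is at least $\mu$. Hence $\rho_j\le\bar\rho<1$, with $\bar\rho$ depending only on $q$. Consequently $\sum_jA_{j-1}$ and $\sum_{j\ge2}A_1/A_{j-1}$ are bounded independently of $N$.

On $[\mu,\infty)$, $\log\rho_j$ is a Lipschitz function of the right side. Comparison with (8) shows that $\sum_j|\log\rho_j-\log\rho|$ is bounded. Since $A_1=\prod_{j\ge2}\rho_j$, this proves c). q.e.d.

Suppose a method keeps its evaluations and output within distance $D$ of $x^0$. Then (7) excludes at most $(N+1)D^2/\eta^2$ indices at each level. For such methods the lower bound is approached by finite families in finite dimension.

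We return to (P). Let $\mu>0$, and let $\mathcal P$ be the class of programs with the following properties:

- the constraints satisfy (A4);
- $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient;
- a point $x^0$ with $\max_tf_t(x^0)<0$ is given.

The optimal value $F^*$ is not given. A first-order method now runs indefinitely and names a feasible point $x^N$ after each step. Its *factor* on a program is $\limsup_N(F(x^N)-F^*)^{1/N}$.

**Theorem 4.** *a) For every $\rho'>\rho$ there is a deterministic first-order method whose factor is at most $\rho'$ on every program in $\mathcal P$.*

*b) For every $\rho'<\rho$ and every deterministic first-order method there is a program in $\mathcal P$ on which its factor exceeds $\rho'$.*

*Proof of a).* As in [1], let

$$K(x,\sigma)=\max\{F(x)-\sigma,\ \max_tf_t(x)\},\qquad v(\sigma)=\min_xK(x,\sigma),$$

and let $x(\sigma)$ be the minimizer. The function $v$ is convex, $v(F^*)=0$, and $x(F^*)$ solves (P). Slater's condition gives $v(\sigma)<0$ for large $\sigma$. So the left derivative $-\kappa$ of $v$ at $F^*$ is negative, and for $\varepsilon>0$

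$$\kappa\varepsilon\le v(F^*-\varepsilon)\le\varepsilon,\qquad v(F^*-\varepsilon)=\kappa\varepsilon+o(\varepsilon)\quad(\varepsilon\downarrow0).\tag{11}$$

Since $K(x,\sigma)-\frac\mu2|x|^2$ is jointly convex,

$$\tfrac\mu8|x(F^*-\varepsilon)-x(F^*)|^2\le\tfrac12v(F^*-\varepsilon)-v(F^*-\tfrac\varepsilon2)=o(\varepsilon).\tag{12}$$

— *One level.* Fix $n$ so large that $\theta=\lambda_n/\mu\le\frac12$ and $\eta=2\theta^n\le\frac18$. For $\sigma<F^*$ write $\delta(x)=K(x,\sigma)-v(\sigma)$.

A *block* applies the $n$-step scheme of Theorem 3 to $K(\cdot,\sigma)$, starting at $x$, and evaluates the result $x'$. It costs $n+1$ steps and gives

$$\delta(x')\le\theta\,\tfrac\mu2|x-x(\sigma)|^2\le\theta\,\delta(x).\tag{13}$$

Repeat blocks until $K(x,\sigma)-K(x',\sigma)\le\eta K(x',\sigma)$. This happens at the latest when $\delta(x)\le\eta v(\sigma)$. Since $\delta(x')\le\delta(x)-\delta(x')$, the final value $U=K(x',\sigma)$ satisfies

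$$(1-\eta)U\le v(\sigma)\le U .$$

— *Changing the level.* We use an inexact secant rule, in the spirit of [16]. Start with $\sigma_0=F(x^0)-|\nabla F(x^0)|^2/(2\mu)-1<F^*$.

Phase $k$ runs the above procedure at level $\sigma_k$, starting from the result of the preceding phase (from $x^0$ if $k=0$). It returns a point $w^k$ and a value $U_k$. With $l_k=(1-\eta)U_k$, put

$$\sigma_{k+1}=\sigma_k+(1-\eta)\,l_k\max\Big\{1,\ \frac{\sigma_k-\sigma_{k-1}}{U_{k-1}-l_k}\Big\},$$

omitting the fraction for $k=0$.

Let $\varepsilon_k=F^*-\sigma_k$. We have $l_k\le\varepsilon_k$, and by convexity

$$0<\frac{l_k}{\varepsilon_k}\le\frac{v(\sigma_{k-1})-v(\sigma_k)}{\sigma_k-\sigma_{k-1}}\le\frac{U_{k-1}-l_k}{\sigma_k-\sigma_{k-1}} .$$

Together with $l_k\ge(1-\eta)\kappa\varepsilon_k$, this shows

$$\eta\varepsilon_k\le\varepsilon_{k+1}\le(1-\kappa/2)\varepsilon_k .$$

In particular $\varepsilon_k\to0$. By (11), $U_{k-1}/l_k\le(1+4\eta)\varepsilon_{k-1}/\varepsilon_k$ for large $k$. The numbers $s_k=1-\varepsilon_{k+1}/\varepsilon_k$ then satisfy

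$$\frac1{s_k}\le\frac{1+4\eta/s_{k-1}}{1-\eta}.$$

It follows that $\liminf s_k\ge1-5\eta$. Hence eventually $\varepsilon_{k+1}\le6\eta\varepsilon_k=12\theta^n\varepsilon_k$.

— *Cost.* We have $\frac\mu2|w^{k-1}-x(\sigma_{k-1})|^2\le\eta U_{k-1}$. By (11) and (12), for large $k$,

$$\tfrac\mu2|w^{k-1}-x(\sigma_k)|^2\le2\eta\kappa\varepsilon_{k-1}\le2v(\sigma_k).$$

By (13), $\delta\le\eta v(\sigma_k)$ after $n$ blocks. So every late phase takes at most $(n+1)^2$ steps.

— *Output.* Let $\zeta=-\max_tf_t(x^0)$. The point $(\zeta w^k+U_kx^0)/(\zeta+U_k)$ is feasible, and its error is $O(U_k)=O(\varepsilon_k)$. We name the latest such point, and $x^0$ during the first phase. The factor is at most $(12\theta^n)^{1/(n+1)^2}$. By Theorem 3c) this tends to $\rho$ as $n\to\infty$.

*Proof of b).* We use (10) with infinitely many levels. Let $\tau=1-\rho$, $0<\eta<\rho$, and

$$\chi=\frac{M\tau(1-\tau/2-\eta)}{M\tau+(1+\eta)\mu}.$$

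By (8), $0<\chi<\rho$, and $\chi\to\rho$ as $\eta\to0$. Fix $\eta$ with $\chi>\rho'$. For $j\ge1$ put

$$d_j=\chi^{j/2},\qquad r_j=\tau d_j,\qquad h_j=Mr_j,\qquad g_j=h_j+(1+\eta)\mu d_j .$$

Define $\psi_j$ by (5), with $\omega(r)=Mr^2/2$ and with $\eta d_j$ in place of $\eta$. Then

$$\psi_j'(d_j)=h_j,\qquad\psi_j(d_j)=g_{j+1}d_{j+1}.$$

Let $\varphi_t$ be the function (10), now for $t=(t_2,t_3,\dots)$ in the compact metrizable space $T=\bar{\mathbb N}^{\mathbb N}$. The series converge uniformly in $t$ on bounded sets, so the family satisfies (A4).

Put $\hat x=\sum_jd_je_{j,i_j}$, $c=\frac\mu2|\hat x|^2-g_1d_1$ and $t^*=(i_2,i_3,\dots)$. Telescoping and differentiation give

$$\varphi_t(\hat x)\le c=\varphi_{t^*}(\hat x),\qquad\nabla\varphi_{t^*}(\hat x)=-\eta\mu\hat x .$$

On $X\times\mathbb R$, which is isometric to $X$, consider the program with

$$F(\xi,s)=\tfrac\mu2(|\xi|^2+s^2)+\frac{\Gamma s}\eta,\qquad f_t(\xi,s)=\varphi_t(\xi)-c+\tfrac\mu2s^2-\Gamma s .$$

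For $\Gamma>|c|+\mu/2$ the point $(0,1)$ is strictly feasible, whatever the indices are. The point $(\hat x,0)$ is feasible. Both $f_{t^*}$ and the gradient of $F+f_{t^*}/\eta$ vanish there. It is therefore optimal, and every feasible point satisfies

$$F(\xi,s)-F^*\ge\tfrac\mu2|\xi-\hat x|^2 .$$

Choose the indices in turn, as in (7), so that the coordinate along $e_{n,i_n}$ is at most $\eta d_n$ at the first $n$ points of evaluation and at the output $x^{n-1}$. Then for every $N$

$$F(x^N)-F^*\ge\tfrac\mu2(1-\eta)^2\chi^{N+1}.$$

q.e.d.

A factor of about $1-\sqrt{2q}$ was obtained by Ushiyama [17] as an upper bound for one smooth function plus a known convex term. Theorems 3 and 4 show that, with infinitely many smooth functions, the precise value (8) is both attainable in the limit and best possible. The exact error of one-point methods without (A3) is not determined here, nor is the exact $N$-step error for (P) with feasible output.

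## References

[1] E. Blum, W. Oettli: The principle of feasible directions for nonlinear approximants and infinitely many constraints. Symposia Math. 19 (1976). (The source paper; bibliographic data from memory.)

[2] O. Pironneau, E. Polak: On the rate of convergence of certain methods of centers. Math. Programming 2 (1972).

[3] Yu. Nesterov: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27 (1983).

[4] Yu. Nesterov: *Introductory Lectures on Convex Optimization*, Section 2.3. Kluwer, 2004.

[5] N. Doikov, Yu. Nesterov: Optimization methods for fully composite problems. arXiv:2103.12632.

[6] Z. Zhang, G. Lan: Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807.

[7] D. Kim, J. A. Fessler: Optimized first-order methods for smooth convex minimization. Math. Programming 159 (2016).

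[8] Y. Drori: The exact information-based complexity of smooth convex minimization. J. Complexity 39 (2017).

[9] U. Jang, S. Das Gupta, E. K. Ryu: Computer-assisted design of accelerated composite optimization methods: OptISTA. Preprint, 2023.

[10] B. Van Scoy, R. A. Freeman, K. M. Lynch: The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Systems Letters 2 (2018).

[11] Y. Drori, A. Taylor: On the oracle complexity of smooth strongly convex minimization. J. Complexity 68 (2022).

[12] A. Auslender, M. Teboulle: Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. 16 (2006). P. Tseng: On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[13] A. Nemirovski, D. Yudin: *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] G. Lan: Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Programming 149 (2015).

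[15] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian: Acceleration with a ball optimization oracle. arXiv:2003.08078.

[16] A. Aravkin, J. Burke, D. Drusvyatskiy, M. Friedlander, S. Roy: Level-set methods for convex optimization. Math. Programming 174 (2019).

[17] K. Ushiyama: A $\sqrt2$-accelerated FISTA for composite strongly convex problems. Preprint, 2025.
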